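# The Dynamic ECME Algorithm Accelerates EM without Conjugate Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Liu explained the speed of their algorithm DECME_v1 by identifying it with a conjugate direction method. Its variants DECME_v2 and DECME_v3 use one line search instead of two and were almost as fast in experiments, but no convergence rate was given for them. We show that neither is a conjugate direction method and that both are nevertheless accelerated. DECME_v3 is the heavy-ball method with a fixed step and a greedily chosen momentum. For a quadratic log-likelihood, its error after $t$ iterations is at most $8R^2/t^2$, where $R$ is the initial distance to the maximum likelihood estimate (MLE). This order is optimal, and the bound involves neither the dimension nor the fraction of missing information. DECME_v2 satisfies the bound of the Chebyshev semi-iterative method without knowing the rate of EM. With a tuning-free restart rule, both variants need about the square root of the number of EM iterations near any regular MLE.

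## 1. Introduction

The EM algorithm (Dempster et al., 1977) is easy to code and never decreases the likelihood, but it is slow when much of the information is missing. Two accelerators that keep both virtues are ECME (Liu and Rubin, 1994) and its dynamic version, DECME (He and Liu, 2010). Let $L(\theta)$, $\theta\in\mathbb R^p$, be the observed log-likelihood and $\hat\theta$ the MLE. The $t$th iteration of DECME applies one EM step to $\tilde\theta_{t-1}$, giving $\theta_t$. It then obtains $\tilde\theta_t$ by maximising $L$ over an affine subspace through $\theta_t$. When the subspace is a line,

$$\tilde\theta_t=\theta_t+\alpha_td_t,\qquad \alpha_t=\operatorname{argmax}_\alpha L(\theta_t+\alpha d_t).$$

He and Liu consider three choices of the line:

- Successive Overrelaxation (SOR): $d_t=\theta_t-\tilde\theta_{t-1}$;
- DECME_v2: $d_t=\theta_t-\tilde\theta_{t-2}$;
- DECME_v3: $d_t=\tilde\theta_{t-1}-\tilde\theta_{t-2}$.

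They show that SOR zigzags. They also show that their main implementation, DECME_v1, which uses two line searches, agrees near the MLE with the conjugate direction method of Jamshidian and Jennrich (1993). For DECME_v2 and DECME_v3 their theory guarantees only that each iteration does as well as an EM step. We ask whether a single line search can change the order of the number of iterations, and we prove that it does for both variants.

DECME_v3 is the heavy-ball method of Polyak (1964), with the momentum chosen to give the largest immediate gain. The accelerated bounds that we know for heavy-ball methods on quadratics are of three kinds.

- The coefficients are computed from the extreme eigenvalues (Golub and Varga, 1961; Polyak, 1964). Wang (2026) tunes a momentum for EM in a similar way.
- The coefficients follow a prescribed schedule (Flammarion and Bach, 2015; Orvieto, 2023).
- The step and the momentum are adapted together, so that the method becomes one of conjugate gradient type (Goujaud et al., 2022).

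DECME_v3 is of none of these kinds. To our knowledge, our main result is the first accelerated bound for a heavy-ball method whose step is fixed and whose momentum alone is found by line search.

DECME_v2 has the recurrence of the Chebyshev semi-iterative method, which is also that of conjugate gradients for two-cyclic systems (Reid, 1972). Conjugate gradients generally lose finite termination if the first direction is changed (Crowder and Wolfe, 1972; Powell, 1976). DECME_v2 with an initial SOR iteration also fails to terminate. We show that it keeps the Chebyshev bound, because the missing information is positive definite.

Section 2 gives two motivating examples. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Two Motivating Examples

Let $I_{obs}$ and $I_{com}$ be the observed-data and complete-data information matrices. As in He and Liu (2010), we take $I_{obs}$ and $I_{com}-I_{obs}$ to be positive definite, and describe a small neighbourhood of the MLE by the *quadratic model*

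$$L(\theta)=-\tfrac12(\theta-\hat\theta)'I_{obs}(\theta-\hat\theta),\qquad \theta_t-\hat\theta=(I-I_{com}^{-1}I_{obs})(\tilde\theta_{t-1}-\hat\theta).\tag{1}$$

Let $1>\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $I_{com}^{-1}I_{obs}$, so that EM has rate $\rho=1-\lambda_p$. Write

$$\ell_t=L(\hat\theta)-L(\tilde\theta_t),\qquad R^2=(\tilde\theta_0-\hat\theta)'I_{com}(\tilde\theta_0-\hat\theta),$$

and assume $\ell_0>0$. All line searches are exact. Unless stated otherwise, DECME_v2 and DECME_v3 begin with one SOR iteration, as DECME_v1 does, and are not restarted.

### 2.1 A Factor Analysis Example

For a confirmatory factor model, He and Liu report 6,672 iterations for EM and 1,698 for SOR. The counts for DECME_v1, DECME_v2 and DECME_v3 are 55, 91 and 150. Thus most of the gain survives the removal of one line search. They also report $\lambda_p=2\times10^{-12}$, so a bound that does not involve $\lambda_p$ is desirable.

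### 2.2 A Two-dimensional Example

In model (1), take $I_{com}=I$, $I_{obs}=\operatorname{diag}(0.9,0.1)$ and $\tilde\theta_0-\hat\theta=(1,9)'$. The ratios $\ell_t/\ell_0$ are as follows.

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| SOR | 0.64 | 0.41 | 0.26 | 0.17 | 0.11 |
| DECME_v1 | 0.64 | 0 | 0 | 0 | 0 |
| DECME_v2 | 0.64 | 0.31 | 0.030 | 0.0045 | 0.0015 |
| DECME_v3 | 0.64 | 0.43 | 0.025 | 0.0013 | 0.00026 |

Neither variant stops after $p$ iterations. The factors $\alpha_2,\dots,\alpha_5$ of DECME_v3 are $0.32$, $3.74$, $0.045$ and $0.060$. They are far from the slowly varying momenta, just below one, of the usual accelerated schedules.

## 3. DECME with a Single Line Search

### 3.1 DECME_v3: an Accelerated Greedy Method

**Theorem 3.1.** *In model (1), the following results hold for DECME_v3.*

1. *For every starting point and every $t\ge1$,*
$$\ell_t\le\Big(\frac1{\ell_0}+\frac{t^2}{8R^2}\Big)^{-1}\le\min\Big\{\frac{8R^2}{t^2},\ \frac{\ell_0}{1+\lambda_pt^2/16}\Big\}.$$
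*The same is true if the first iteration is a plain EM step.*
2. *If $\lambda_1>\lambda_p$, then for almost every starting point no $\tilde\theta_t$ equals $\hat\theta$.*

The proof is in Appendix B. Conclusion 2 shows that DECME_v3 is not a conjugate direction method, since such methods terminate.

In the worst case EM and SOR have errors of order $R^2/t$, as is seen by taking $p=2$ and $\lambda_2$ of order $1/t$. When $p$ is large compared with $t$, no method based on $t$ gradient evaluations improves on the order $R^2/t^2$ (Nemirovsky, 1992). Thus DECME_v3 has the same worst-case order as DECME_v1.

Conclusion 1 also covers a singular $I_{obs}$. Take $\hat\theta$ to be the maximiser nearest to $\tilde\theta_0$ in the $I_{com}$ metric, and $\lambda_p$ to be the smallest positive eigenvalue. The errors then stay in the range of $I_{com}^{-1}I_{obs}$, where the theorem applies.

The proof does not control the individual factors $\alpha_t$. It rests on the identity $\alpha_{t+1}=w_{t+1}/w_t$, where $w_t$ is the gain in $L$ predicted for iteration $t$ by the tangent plane at $\tilde\theta_{t-1}$. Products of the factors therefore telescope. As in analyses of the method of Nesterov (1983), we follow a point extrapolated along the last step. Here the length of the extrapolation is determined by the *future* gains of the algorithm.

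### 3.2 DECME_v2: a Self-tuning Chebyshev Method

Let $T_t$ be the Chebyshev polynomial of degree $t$.

**Theorem 3.2.** *In model (1), the following results hold for DECME_v2.*

1. *For every starting point and every $t\ge1$,*
$$\ell_t\le\frac{\ell_0}{T_t(1/\rho)^2}\le4\ell_0\exp\big(-2t\sqrt{2\lambda_p}\big).$$
2. *No $\tilde\theta_t$ equals $\hat\theta$, unless $\tilde\theta_0-\hat\theta$ is an eigenvector of $I_{com}^{-1}I_{obs}$.*

The proof is in Appendix C. The first bound is that of the Chebyshev method for the interval $[-\rho,\rho]$, which needs $\rho$ as an input. When $\lambda_1$ is near one and $\lambda_p$ is small, it asks for about $\sqrt2$ times as many iterations as the usual conjugate gradient bound for DECME_v1.

### 3.3 The Role of the First Iteration

Both theorems depend on how the algorithms are started.

**Theorem 3.3.** *In model (1), let the first iteration search along an arbitrary line through $\theta_1$. Then*

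$$\limsup_{t\to\infty}\ell_t^{1/t}\le\frac{\rho^2}{2-\rho^2}\ \text{ for DECME\_v2},\qquad \limsup_{t\to\infty}\ell_t^{1/t}\le\frac{\rho^2}{2-\rho}\ \text{ for DECME\_v3}.$$

*For every $\rho$, each bound is attained with $p=2$.*

The proof is in Appendix D. The corresponding bound for EM is $\rho^2$. Hence, when $\rho$ is near one, a bad first line can leave DECME_v2 only twice as fast as EM, and DECME_v3 only one and a half times as fast, for the whole run.

### 3.4 Restarts and Non-quadratic Likelihoods

A run that begins far from the MLE may enter the quadratic region along a bad line. This suggests working in *cycles*, each beginning with an SOR iteration. We use a doubling rule based on function values, of a kind familiar for other accelerated methods (see, e.g., Alamo et al., 2023).

> **The restart rule.** The first cycle has length $K=1$. Whenever two consecutive cycles have the same length, and the second increases $L$ by more than half as much as the first, double $K$.

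We now drop model (1). Call $\hat\theta$ *regular* if it is an interior local maximiser, $L$ is twice continuously differentiable near it, and the EM map fixes $\hat\theta$ and has derivative $I-I_{com}^{-1}I_{obs}$ there. The information matrices are as in Section 2. Line searches are confined to a fixed closed ball around $\hat\theta$ on which the Hessian of $L$ is negative definite.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Every regular $\hat\theta$ has a neighbourhood from which DECME_v2 and DECME_v3, with the restart rule, satisfy $\ell_t\le\varepsilon\ell_0$ whenever*

$$0<\varepsilon<1\qquad\text{and}\qquad t\ge C\lambda_p^{-1/2}\log(2/\varepsilon).$$

The proof is in Appendix E. The corresponding count for EM is of order $\lambda_p^{-1}\log(1/\varepsilon)$.

## 4. Discussion

DECME does not need conjugate directions to achieve a square-root speed-up. One EM step and one line search per iteration suffice, with no gradient code and no estimate of the rate of EM. The proofs use only the form (1) of the underlying iteration. They therefore apply equally to MM algorithms with that local form, and to gradient ascent with a step below the inverse of the largest curvature.

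The results have limits. We assume exact line searches, the constant 8 is not optimised, and the neighbourhood in Theorem 3.4 is not quantified. We make no global claim for non-quadratic concave functions, on which heavy-ball methods with prescribed coefficients are known to miss the order $t^{-2}$ (Ma and Zhang, 2026). Finally, our accelerated *linear* rate for DECME_v3 uses restarts. Whether they can be omitted in model (1), as they can for DECME_v2, remains open.

## Appendix

### A. Notation and a Basic Identity

Put

$$x_t=I_{com}^{1/2}(\tilde\theta_t-\hat\theta),\qquad A=I_{com}^{-1/2}I_{obs}I_{com}^{-1/2},\qquad M=I-A.$$

In model (1), EM maps $x$ to $Mx$. We use the inner product $\langle u,v\rangle=u'Av$ with norm $|u|$, and write $\|u\|$ for the Euclidean norm. Both $A$ and $M$ are self-adjoint and positive definite for this inner product. Define

$$e_t=|x_t|^2=2\ell_t,\qquad \Delta_t=e_{t-1}-e_t,$$

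$$a_t=\langle x_t,Ax_t\rangle=\|Ax_t\|^2,\qquad g_t=e_t-|Mx_t|^2.$$

Then $R^2=\|x_0\|^2\le2\ell_0/\lambda_p$.

Each $x_t$ either equals $Mx_{t-1}$ or has the smallest norm on a line through $Mx_{t-1}$. Hence

$$\langle x_t,x_t-Mx_{t-1}\rangle=0,\qquad \Delta_t=g_{t-1}+|x_t-Mx_{t-1}|^2.\tag{2}$$

In particular $e_t\le\rho^2e_{t-1}$. Let $N\le\infty$ be the first index with $x_N=0$, at which the algorithm stops. For $1\le t\le N$ we have $\Delta_t>0$, and the search directions are non-zero.

### B. The Convergence of DECME_v3: Proof of Theorem 3.1

**The relaxation factors.** For $1\le t\le N$ let

$$s_t=x_t-x_{t-1},\qquad w_t=-\langle x_{t-1},s_t\rangle,\qquad c_t=\langle x_t,Ax_{t-1}\rangle=(Ax_t)'(Ax_{t-1}).$$

By (2), $\langle x_t,s_t\rangle=-c_t$. Therefore

$$|s_t|^2=w_t-c_t,\qquad \Delta_t=w_t+c_t.\tag{3}$$

Both quantities are positive. So $w_t>0$, and $k_t=c_t/w_t$ lies in $(-1,1)$.

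For $1\le t<N$ the algorithm is

$$x_{t+1}=Mx_t+\alpha_{t+1}s_t,\qquad \langle x_{t+1},s_t\rangle=0.$$

Since $\langle Mx_t,s_t\rangle=-c_t-(a_t-c_t)=-a_t$, we have $\alpha_{t+1}|s_t|^2=a_t$. From $s_{t+1}=-Ax_t+\alpha_{t+1}s_t$ we get $w_{t+1}=a_t+\alpha_{t+1}c_t$. Together with (3), these give

$$w_{t+1}=\alpha_{t+1}w_t,\qquad a_t=(1-k_t)w_{t+1}.\tag{4}$$

**Predicted and actual gains.** Let $\tau_t=\sum_{t<j\le N}w_j$. We claim that

$$k_t\ge-\tfrac13\quad(1\le t\le N),\qquad \tfrac79\tau_t\le e_t\le2\tau_t\quad(0\le t<N).\tag{5}$$

Suppose that $k_t=-y<0$. Then $x_t\ne0$, so $t<N$. Put $b=a_t/w_t=(1+y)\alpha_{t+1}$. We have

$$c_{t+1}=\langle Mx_t,Ax_t\rangle+\alpha_{t+1}(a_t-c_t),$$

and the first term on the right is non-negative. Also $\langle s_{t+1},s_t\rangle=c_t$, so that $c_t^2\le|s_t|^2|s_{t+1}|^2$. By (3) and (4), these two facts give

$$k_{t+1}\ge y+b,\qquad y^2\le b(1-k_{t+1}).\tag{6}$$

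Thus $y^2\le b(1-y-b)\le(1-y)^2/4$, and $y\le1/3$. Using (6) repeatedly, we obtain in turn

$$b\ge\frac{y^2}{1-y},\qquad k_{t+1}\ge\frac y{1-y},\qquad \alpha_{t+1}\ge\frac{y^2(1-y)}{(1+y)(1-2y)}.$$

It follows that

$$\frac{9(c_t+c_{t+1})+2(w_t+w_{t+1})}{w_t}=2-9y+\alpha_{t+1}(2+9k_{t+1})\ge\frac{25y^3+7y^2-11y+2}{(1+y)(1-2y)}.$$

The last numerator equals $(y-\frac3{10})^2(25y+22)+(2-5y)/100$, which is positive.

Pair each index $j$ having $c_j<0$ with $j+1$. The pairs are disjoint because $c_{j+1}>0$ by (6). Over each pair, and at each unpaired index, the sum of the $c$'s is at least $-2/9$ times the sum of the $w$'s. The series converge absolutely because $|c_j|\le w_j\le\frac32\Delta_j$. Since $e_t=\sum_{j>t}(w_j+c_j)$, claim (5) follows.

**The extrapolated point.** Fix $1\le n<N$; for $n\ge N$ there is nothing to prove. Let

$$q_0=0,\quad k_0=0,\quad v_0=1/a_0,\qquad q_t=s_t/w_t,\quad v_t=1/w_{t+1}\quad(t\ge1).$$

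The first step is $s_1=-(1+\alpha_1)Ax_0$. Here $\alpha_1=0$ for EM, and $1+\alpha_1=a_0/|Ax_0|^2\ge1$ for SOR. Hence $w_1\ge a_0$ and $q_1=-v_0Ax_0$. This is the only use of the particular first line. With (4), we have for $0\le t<n$

$$q_{t+1}=q_t-v_tAx_t,\qquad \langle x_t,q_t\rangle=-k_t,\qquad \langle x_t,q_{t+1}\rangle=-1,\tag{7}$$

$$v_ta_t=1-k_t,\qquad v_t\ge1/w_{t+1}.\tag{8}$$

For $0\le t\le n$ define

$$\sigma_t=\tfrac12\ell_n+\sum_{t<j\le n}w_j,\qquad z_t=x_t+\sigma_tq_t.$$

Then $z_0=x_0$ and $z_{t+1}=x_t+\sigma_tq_{t+1}$. By (7),

$$\|z_t\|^2-\|z_{t+1}\|^2=\sigma_tv_t\big\langle x_t,\,2x_t+\sigma_t(q_t+q_{t+1})\big\rangle=\sigma_tv_t\{2e_t-(1+k_t)\sigma_t\}.\tag{9}$$

We bound the terms involving $k_t$ on average. For $1\le t<n$, the inequality $c_t\le\sqrt{a_ta_{t-1}}$ and (8) give

$$k_tv_t\le v_tv_{t-1}\sqrt{a_ta_{t-1}}\le\tfrac12\{(1-k_t)v_t+(1-k_{t-1})v_{t-1}\}.$$

Multiply by $\sigma_t^2$, use $\sigma_t\le\sigma_{t-1}$, and add. With all sums now over $0\le t<n$, the result is $\sum\sigma_t^2k_tv_t\le\sum\sigma_t^2(1-k_t)v_t$. Equivalently,

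$$\sum\sigma_t^2k_tv_t\le\tfrac12\sum\sigma_t^2v_t.$$

Summing (9) therefore gives

$$R^2\ge\sum v_t\sigma_t\big(2e_t-\tfrac32\sigma_t\big).\tag{10}$$

**Conclusion 1.** By (5), $\tau_n\ge\ell_n$, and so $\tau_t\ge\sigma_t+\ell_n/2$. Put $h_t=\sigma_t+\frac52\ell_n$. Using (5) again,

$$\sigma_t\big(2e_t-\tfrac32\sigma_t\big)\ge\frac{\sigma_t(\sigma_t+14\ell_n)}{18}\ge\frac{h_t^2}{24}.$$

The last inequality amounts to $\sigma_t^2+41\sigma_t\ell_n\ge\frac{75}4\ell_n^2$, which holds because $\sigma_t\ge\ell_n/2$. By (8) and (10), $\sum h_t^2/w_{t+1}\le24R^2$.

Now $h_t-h_{t+1}=w_{t+1}$ and $h_n=3\ell_n$. Since $w_j\le\frac32\Delta_j$, we also have $h_0\le3\ell_0$. The Cauchy–Schwarz inequality yields

$$n^2\le\sum\frac{h_t^2}{w_{t+1}}\ \sum\frac{h_t-h_{t+1}}{h_t^2}\le24R^2\Big(\frac1{h_n}-\frac1{h_0}\Big)\le8R^2\Big(\frac1{\ell_n}-\frac1{\ell_0}\Big).$$

Together with $R^2\le2\ell_0/\lambda_p$, this proves conclusion 1.

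**Conclusion 2.** First let $p=2$. Use coordinates that are orthonormal for $\langle\cdot,\cdot\rangle$ and in which $M=\operatorname{diag}(m_1,m_2)$, where $m_j=1-\lambda_j$. Write the direction of $x_t$ as $(1,u_t)$. The SOR iteration gives $u_0=-\lambda_1/(\lambda_2u_1)$.

Each $x_t$ is the orthogonal projection of $Mx_{t-1}$ onto the line perpendicular to the search direction. So if $x_{t-1}$ is scaled to equal $(1,u_{t-1})$, then

$$x_t=\frac{m_1+m_2u_{t-1}u_t}{1+u_t^2}\,(1,u_t).\tag{11}$$

The condition $\langle x_{t+1},s_t\rangle=0$ becomes

$$u_{t+1}=\frac{\lambda_1+u_t^2-m_2u_{t-1}u_t}{m_1u_t-u_{t-1}(1+\lambda_2u_t^2)}.\tag{12}$$

Regard these as rational functions of $u_1$, and evaluate them at the imaginary unit $u_1=i$. When $u_t=i$, the numerator and denominator of (12) are $-J$ and $iJ$, where $J=m_1+im_2u_{t-1}$ is the numerator in (11). For $u_0=i\lambda_1/\lambda_2$ we get $J=1-\lambda_1/\lambda_2\ne0$. For $u_{t-1}=i$ we get $J=m_1-m_2\ne0$. By induction, $u_t=i$ for all $t\ge1$.

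Hence neither the denominator of (12) nor the numerator in (11) vanishes identically. For all but countably many real $u_1$, every $x_t$ is therefore non-zero.

For general $p$, the plane spanned by eigenvectors for $\lambda_1$ and $\lambda_p$ contains a non-terminating run. On the open set where $x_0,\dots,x_{t-1}$ are non-zero, $e_t$ is a continuous rational function of $x_0$. It is not identically zero, so it vanishes only on a null set. A countable union over $t$ completes the proof. $\square$

### C. The Convergence of DECME_v2: Proof of Theorem 3.2

If $x_0$ is an eigenvector of $A$, then $x_1=0$. Assume that it is not.

**A conserved quantity.** For $1\le t<N$, write $\beta=\alpha_{t+1}$ and $\omega=1+\beta$, so that

$$x_{t+1}=\omega Mx_t-\beta x_{t-1}.$$

The line searched contains $x_{t-1}$ and $Mx_t$, so both have inner product $e_{t+1}$ with $x_{t+1}$. Take the inner product of the recurrence with each of these points and use (2). This gives

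$$\Delta_{t+1}=\beta\Delta_t=\omega g_t.\tag{13}$$

For $\rho<z\le1$, put $\delta=1-z^2$, $S=(z^2I-M^2)^{-1}$ and

$$[u,v]=\langle u,(I-M^2)Sv\rangle=\langle u,v\rangle+\delta\langle u,Sv\rangle.$$

Define

$$P_t=z[x_t,x_t],\qquad C_t=[x_t,Mx_{t-1}]+\Delta_t/2.$$

Since $[Mx_t,Mx_t]=zP_t-g_t$, the recurrence and (13) give

$$C_{t+1}=\omega zP_t-\beta C_t,\qquad P_{t+1}=\omega^2z^2P_t-2\omega\beta zC_t+\beta^2P_{t-1}.\tag{14}$$

Hence $C_{t+1}^2-P_{t+1}P_t=\beta^2(C_t^2-P_tP_{t-1})$, and

$$D(z)=4(C_t^2-P_tP_{t-1})/\Delta_t^2$$

is the same for all $1\le t\le N$. Conserved resolvent determinants of this kind are familiar from discrete integrable systems (Moser and Veselov, 1991).

**Its value after an SOR iteration.** Fix $z$, and let $r=Ax_0$ and $\mu_j=\langle r,SM^jx_0\rangle$. Rescale $x_0$ so that $\mu_0=1$, which does not change $D$. The $\mu_j$ are then the moments of a non-degenerate probability distribution on $(0,\rho]$.

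With $\gamma=1+\alpha_1=a_0/|r|^2$, we have $x_1=x_0-\gamma r$, $\langle x_1,r\rangle=0$ and $\Delta_1=\gamma a_0$. Put $u=x_1-Mx_0=-\alpha_1r$. Then $u=-\nu\Delta_1r$, where

$$\nu=\frac{\gamma-1}{\gamma a_0}=\frac{a_0-|r|^2}{a_0^2}=\frac{z^2\mu_1-\mu_3}{(z^2-\mu_2)^2}>0.$$

Substituting $Mx_0=x_1-u$ and $g_0=\Delta_1-|u|^2$ gives

$$C_1^2-P_1P_0=\big(\Delta_1/2-[x_1,u]\big)^2-[x_1,x_1]\big([u,u]-|u|^2\big).$$

Writing $q=1-\mu_1$, we have

$$[r,r]-|r|^2=\delta q,\qquad [x_1,r]=\delta(1-\gamma q),$$

$$[x_1,x_1]=2-q-\gamma a_0-\delta\gamma(2-\gamma q).$$

Inserting these and using $\nu\gamma a_0=\gamma-1$, we obtain

$$D(z)=1+4\delta\nu\{\mu_1-\nu(z^2-\mu_1^2)\}.$$

The distribution lives on the positive half-line, so $\mu_1\mu_3\ge\mu_2^2$. Therefore

$$\mu_1-\nu(z^2-\mu_1^2)\ge\mu_1-\frac{(z^2\mu_1^2-\mu_2^2)(z^2-\mu_1^2)}{\mu_1(z^2-\mu_2)^2}=\frac{z^2(\mu_2-\mu_1^2)^2}{\mu_1(z^2-\mu_2)^2}>0.$$

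Thus $D(z)>1$ for $\rho<z<1$, and $D(1)=1$. If $N$ were finite, then $P_N=0$ and $C_N=\Delta_N/2$ would give $D\equiv1$. This proves conclusion 2.

We also record an inequality whose sign does not depend on the scaling:

$$zP_0-C_1=g_0-\Delta_1/2-[u,Mx_0]=\Delta_1/2+\delta\alpha_1\mu_1>0.\tag{15}$$

**Conclusion 1.** Since $D>0$, the continuous function $C_t(z)$ has no zero in $(\rho,1]$. It is positive at $z=1$, where it equals $e_t+\Delta_t/2$. Hence $C_t>y_ty_{t-1}$, where $y_t=\sqrt{P_t}>0$. From (14) and (15),

$$y_1\le zy_0,\qquad \frac{y_{t+1}+\alpha_{t+1}y_{t-1}}{1+\alpha_{t+1}}\le zy_t\quad(t\ge1).\tag{16}$$

We now transfer the error to a tridiagonal matrix, in the spirit of Greenbaum (1989). Fix $n>t$. For vectors $f=(f_0,\dots,f_{n-1})$, with the convention $f_n=0$, define

$$(\Pi f)_0=f_1,\qquad (\Pi f)_j=\frac{f_{j+1}+\alpha_{j+1}f_{j-1}}{1+\alpha_{j+1}}\quad(1\le j<n).$$

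By (13), $\Pi$ has non-negative entries. It is self-adjoint for the weights $\pi_0=1/\Delta_1$ and $\pi_j=1/\Delta_j+1/\Delta_{j+1}$, and

$$\mathcal E(f):=\sum_{j<n}\pi_jf_j(f-\Pi f)_j=\sum_{j=1}^n\frac{(f_j-f_{j-1})^2}{\Delta_j}.$$

By (16), $\Pi y\le zy$ for a positive vector $y$, so the spectral radius of $\Pi$ is at most $z$. Letting $z\downarrow\rho$ places all its eigenvalues in $[-\rho,\rho]$.

Take $f_j=e_j-e_n$ and $\varphi(x)=T_t(x/\rho)/T_t(1/\rho)$. By (13), $f-\Pi f$ vanishes except at $j=0$. Since $\varphi(x)-1$ is $x-1$ times a polynomial of degree $t-1$, the vector $\varphi(\Pi)f$ agrees with $f$ at all $j\ge t$. By this and the spectral theorem,

$$e_t-e_n\le\mathcal E(\varphi(\Pi)f)\le\frac{\mathcal E(f)}{T_t(1/\rho)^2}=\frac{e_0-e_n}{T_t(1/\rho)^2}.$$

Letting $n\to\infty$ gives the first bound. The second follows from $T_t(\cosh a)=\cosh(ta)$ and $\cosh\sqrt{2\lambda_p}\le e^{\lambda_p}\le1/\rho$. $\square$

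### D. An Arbitrary First Line: Proof of Theorem 3.3

Assume $N=\infty$. Identities (2)–(4) and (13) hold for any first line. For $t\ge1$ they give $\Delta_{t+1}=g_t+\alpha_{t+1}g_t$ for DECME_v2, and $\Delta_{t+1}=g_t+\alpha_{t+1}a_t$ for DECME_v3. Put $\kappa=1-\rho^2$ in the first case and $\kappa=1-\rho$ in the second. Since $g_t\ge(1-\rho^2)e_t$ and $a_t\ge(1-\rho)e_t$,

$$e_{t+1}/e_t+\kappa\alpha_{t+1}\le\rho^2.$$

The product $\alpha_2\cdots\alpha_{n+1}$ equals $\Delta_{n+1}/\Delta_1$ or $w_{n+1}/w_1$. In either case it is at least $c\,e_{n+1}$, with $c>0$ independent of $n$. Averaging over $1\le t\le n$ and comparing arithmetic with geometric means gives

$$(e_{n+1}/e_1)^{1/n}+\kappa(c\,e_{n+1})^{1/n}\le\rho^2.$$

Hence $\limsup e_n^{1/n}\le\rho^2/(1+\kappa)$.

For equality, take $M=\rho I$ on $\mathbb R^2=\mathbb C$, and let

$$x_t=\zeta^t,\qquad \zeta=\frac{\rho}{1-i\sqrt\kappa},\qquad \alpha=\zeta\bar\zeta=\frac{\rho^2}{1+\kappa}.$$

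The non-zero vector $x_t-Mx_{t-1}$ is orthogonal to $x_t$. Moreover, $x_{t+1}=2(\operatorname{Re}\zeta)x_t-\alpha x_{t-1}$. Here $2\operatorname{Re}\zeta$ equals $\rho(1+\alpha)$ if $\kappa=1-\rho^2$, and $\rho+\alpha$ if $\kappa=1-\rho$. So the sequence is a run of the respective algorithm with exact line searches. $\square$

### E. The Restarted Algorithms: Proof of Theorem 3.4

**One cycle.** We first show that, for each fixed $K$, a cycle of length $K$ started close enough to $\hat\theta$ satisfies

$$\ell_K\le\frac{\ell_0}{1+\lambda_pK^2/17}.\tag{17}$$

In model (1) this holds with 16 in place of 17. This follows from Theorems 3.1 and 3.2, since $T_K(1/\rho)\ge1+\lambda_pK^2$. For a regular $\hat\theta$, an EM step increases $L$ near $\hat\theta$ because $\rho<1$. Hence the estimates never leave a sufficiently small level set in the ball.

Suppose that (17) fails for a sequence of starting points $x_0^{(n)}\to0$. Divide the coordinates by $\epsilon_n=\|x_0^{(n)}\|$ and the log-likelihood by $\epsilon_n^2$. Along a subsequence, the rescaled starting points converge to a unit vector $x_0$. Uniformly on bounded sets, the rescaled EM maps converge to $M$, and the rescaled functions $L(\hat\theta)-L$ converge to $|x|^2/2$. On the rescaled balls these functions are at least $c\|x\|^2$, for a fixed $c>0$.

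Let $x_t$ be the run from $x_0$ in model (1), with termination index $N$. Its search directions are non-zero up to iteration $N$. Suppose the rescaled estimates converge to this run up to iteration $t-1$, where $t\le\min(K,N)$. Then the lines of iteration $t$ converge. The optimal points on them are bounded, and any limit point minimises $|x|$ on the limiting line, so it equals $x_t$.

By induction, the ratios $\ell_t/\ell_0$ converge to those of model (1) for $t\le\min(K,N)$. If $N<K$, monotonicity gives $\ell_K/\ell_0\to0$. In both cases the limit of $\ell_K/\ell_0$ is at most $(1+\lambda_pK^2/16)^{-1}$, a contradiction.

**The number of iterations.** Choose a level set on which (17) holds for all $K<12\lambda_p^{-1/2}$. If such a $K$ has $\lambda_pK^2\ge34$, each cycle removes at least two thirds of the error. The next cycle then gains at most half as much, so $K$ is not doubled. Thus all lengths used are powers of two below $2(34/\lambda_p)^{1/2}<12\lambda_p^{-1/2}$.

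Suppose that $n\ge2$ cycles of length $K$ begin with error above $\varepsilon\ell_0$. By the restart rule, the $(n-1)$th of them gains at most $2^{2-n}\ell_0$. By (17), it gains at least $\varepsilon\ell_0/\{1+17/(\lambda_pK^2)\}$. Therefore

$$n\le2+\log_2\frac1\varepsilon+\log_2\Big(1+\frac{17}{\lambda_pK^2}\Big).$$

The last term is at most an absolute constant times $\lambda_p^{-1/4}K^{-1/2}$. Multiply by $K$ and sum over the powers of two below $12\lambda_p^{-1/2}$. The total is at most $C\lambda_p^{-1/2}\log(2/\varepsilon)$. $\square$
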